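# Statewise Optimality and Sunk Costs in REPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative entropy policy search (REPS) regularizes the linear program of a Markov decision process, and its expected return approaches the optimum as the regularization vanishes. We ask whether its policy also becomes optimal at every state. It need not: with two states and two actions, REPS can learn never to recover from a mistake. Away from the optimal trajectories, the limiting policy minimizes regret per unit of time over a whole excursion, counting losses already incurred. We give an explicit rate of convergence to this limit, with a constant that is polynomial for deterministic dynamics and necessarily exponential in general. We then characterize the dynamics on which the limit is optimal for all rewards, and the penalties on the state distribution that are safe on all dynamics. When every state is visited with frequency at least $\rho$, we find the worst statewise error, including its leading constant as $\rho\to0$.

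## 1 Introduction

REPS (Peters et al., 2010) selects the state-action distribution that maximizes reward minus $1/\eta$ times the relative entropy to a reference distribution. Its dual is a smooth function of one number per state, and the policy is a softmax of the resulting advantages.

Pacchiano et al. (2021) analyze gradient methods on this dual. They call a policy near optimal if its value is near optimal *at every state*, and they assume that every policy visits every state with frequency at least $\rho$. In their bounds for REPS, $\rho$ enters only through $\log(1/\rho)/\eta$. The assumption therefore looks like a convenience whose effect fades as $\eta$ grows.

This raises two questions. First, without the assumption, does REPS become optimal at every reachable state as $\eta\to\infty$? Second, if it does not, what does it do after a mistake?

A small example answers the first question. An agent starts at *home*, and the only other state is *away*. It can stay or move to the other state. Staying home pays $1$, staying away pays a small $\delta>0$, and moving pays nothing. An agent that is away should clearly return. Under REPS its probability of returning tends to zero.

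The expected return does not detect this, because the agent almost never leaves. A small modeling error exposes it. Let $H$ be the effective horizon, and suppose that at deployment staying home fails with probability $p$. The policy that is optimal for the model still earns at least $(1-p)H$. The limiting REPS policy earns at most $1/p+\delta H$.

We answer the second question for every finite discounted MDP. The answer yields a necessary and sufficient condition to replace the visitation assumption.

## 2 Related Work

For regularizers that act on the action distribution of each state separately, the regularized Bellman equation gives an $O(1/\eta)$ error at every state (Geist et al., 2019). Müller and Cayci (2024) obtain sharp exponential rates for the conditional entropy. REPS also penalizes the state distribution, a distinction drawn by Neu et al. (2017), so these results do not cover it.

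For the REPS penalty, the error in *expected return* is exponentially small in $\eta$ (Cominetti and San Martín, 1994; Weed, 2018; Müller et al., 2024). Such bounds do not determine the policy at states whose visitation tends to zero. Belousov and Peters (2019) discuss the linear program that arises at low temperature, and Grytskyy et al. (2023) study limits of mixed state and action entropies.

Closest to Section 6 is the work of Cominetti and San Martín (1994). For a linear program with bounded optimal face, they show that exponential-penalty solutions converge to a particular "centroid" of that face. The existence of our dual limit is a case of their result. We identify the control problem that it solves, bound the convergence explicitly, and decide when its policy is optimal.

Several ideas in that section come from elsewhere. Balanced vectors, and their piecewise linear dependence on the data, adapt Kohlberg's (1971) treatment of the nucleolus. They are also related to max-balanced graphs (Schneider and Schneider, 1991). Algorithm 1 is a stochastic analogue of the steepest-path construction (Lazarus et al., 1999; Kyng et al., 2015), with a ratio of the kind used by Gittins (1979). Evans (2003) connected a continuous version of the exponential penalty to an equation of infinity-Laplace type, and Corollary 3 is a discrete counterpart.

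## 3 Contributions

Write $H=1/(1-\gamma)$, where $\gamma$ is the discount factor.

1. We bound the error of REPS at each state by its own visitation of that state. Under the visitation assumption the worst error is $(1+o(1))\gamma H\log(1/\rho)/\eta$ (Theorem 1).
2. We compute the limit as $\eta\to\infty$ through a sequence of minimum-ratio control problems, with an explicit rate (Theorem 2). The dual solution can be exponentially large in the number of states (Lemma 6).
3. We prove that the limit is optimal for all rewards if and only if the agent can never influence its discounted time of return to the set of states visited by a policy (Theorem 3).
4. In Appendix D we show that no $f$-divergence repairs the two-state example. We also show that relative entropy lies exactly at the threshold where a penalty on the state distribution becomes harmful (Theorem 4).

## 4 Background

### 4.1 RL as an LP

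Let $(\mathcal S,\mathcal A,P,r,\mu,\gamma)$ be a finite MDP with initial distribution $\mu$ and $\gamma\in(0,1)$. Policies are stationary. We write $P_{s,a}v=\sum_{s'}P(s'|s,a)v(s')$. The value of a policy $\pi$ is $v^\pi$, the optimal value is $v^*$, and $\pi$ is *$\epsilon$-optimal* if $\|v^*-v^\pi\|_\infty\le\epsilon$.

The visitation distribution of $\pi$ is $\lambda^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr^\pi_\mu(s_t=s,a_t=a)$. For any nonnegative $\lambda$, put $\lambda(s)=\sum_a\lambda(s,a)$ and $\pi_\lambda(a|s)=\lambda(s,a)/\lambda(s)$. The visitation distributions form the polytope $\Lambda$ of nonnegative solutions of
$$\lambda(s)=(1-\gamma)\mu(s)+\gamma\sum_{s',a}P(s|s',a)\lambda(s',a),\tag{1}$$
and its vertices come from deterministic policies (Puterman, 1994).

**Assumption 1.** Rewards lie in $[0,1]$, and every state is reachable from $\mu$ under some policy.

The *slack* of a vector $v$ is its negative advantage, $\sigma^v(s,a)=v(s)-r(s,a)-\gamma P_{s,a}v$. An action is *greedy* for $v$ at $s$ if it minimizes $\sigma^v(s,\cdot)$. For any policy and stopping time $\tau\le\infty$, telescoping gives
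$$v(s)=\mathbb E^\pi_s\Big[\sum_{t<\tau}\gamma^t(r+\sigma^v)(s_t,a_t)+\gamma^\tau v(s_\tau)\Big].\tag{2}$$
This remains true when the first action is prescribed.

### 4.2 Regularized Policy Search

**Assumption 2.** The reference distribution satisfies $q(s,a)\ge\beta>0$ for all pairs.

REPS computes
$$\lambda_\eta=\arg\max_{\lambda\in\Lambda}\ \langle r,\lambda\rangle-\eta^{-1}\mathrm{KL}(\lambda\|q),\qquad \pi_\eta=\pi_{\lambda_\eta}.$$
The maximizer is positive, because $\Lambda$ contains a positive point and $x\log x$ has infinite slope at zero. Lagrange multipliers therefore give a unique $v_\eta$ with
$$\lambda_\eta=q\,\exp(-\eta\sigma^{v_\eta}).\tag{3}$$
It minimizes the dual objective
$$J_D(v)=(1-\gamma)\langle\mu,v\rangle+\eta^{-1}\log\sum_{s,a}q(s,a)e^{-\eta\sigma^v(s,a)}.$$
By (3), running $k$ exact REPS steps, each with the previous solution as reference, produces $\lambda_{k\eta}$. Our limits therefore also describe iterated REPS.

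Assumptions 1 and 2 are in force throughout. The next one is used only where stated.

**Assumption 3.** There is $\rho>0$ with $\lambda^\pi(s)\ge\rho$ for all $\pi$ and $s$.

## 5 Finite Regularization

### 5.1 Structural results

Denote the states of the introductory example by $h$ (home) and $w$ (away), and take $0<\delta<\gamma$. Then $v^*(w)=\gamma H$, and staying at $w$ has optimality gap $\gamma-\delta$.

**Lemma 1.** *In this example let $q$ be uniform and $\mu(w)=\rho H$, where $0\le\rho<e^{-\eta(1-\delta)}/(4H^2)$. Then every policy visits both states with frequency at least $\rho$, and*
$$\pi_\eta(\mathrm{move}|w)\le\frac1{1+e^{\eta\delta}},\qquad v^*(w)-v^{\pi_\eta}(w)\ge(\gamma-\delta)H-H^2e^{-\eta\delta}.$$

In particular, the error at $w$ is at least $(\gamma-\delta)/2$. So for $\epsilon<\gamma/2$, no choice of $\eta$ that ignores $\rho$ can guarantee $\epsilon$-optimality. Theorem 2 of Pacchiano et al. (2021) makes such a choice. Its proof concerns the return averaged over $\mu$, and its conclusion cannot hold state by state.

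A general invariance lies behind the example.

**Lemma 2.** *Let $\mathcal R\subset\mathcal S$ satisfy $\mu(\mathcal R)=0$. Let $\mathcal N$ be the set of pairs that start in $\mathcal R$ or can lead into it. Suppose that, for some state $x\notin\mathcal R$, every pair in $\mathcal N$ starts and ends in $\mathcal R\cup\{x\}$. Then, for every $\eta$, the policy $\pi_\eta$ on $\mathcal R$ does not depend on the rewards outside $\mathcal N$.*

Behind a bottleneck, REPS thus ignores the rewards it could reach by going back. As a result, errors do not require contrived rewards.

**Corollary 1.** *Consider states $0,\dots,n$ with deterministic moves left and right, where a move beyond an end stays in place. Start at $0$, fix any $q$ and $\eta$, and draw the rewards independently and uniformly from $[0,1]$. The expected number of states with $v^*(s)-v^{\pi_\eta}(s)\ge\gamma/16$ is at least $cn$, where $c>0$ depends only on $\gamma$.*

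Appendix A proves these three statements.

### 5.2 Error bounds

**Theorem 1.** *For every $\eta>0$ and every state $s$,*
$$v^*(s)-v^{\pi_\eta}(s)\le\frac H\eta\Big(\gamma\log\frac1{\lambda_\eta(s)}+\log\frac1\beta\Big).\tag{4}$$
*Fix $\gamma$ and $\beta\le1/4$. The supremum of $\|v^*-v^{\pi_\eta}\|_\infty$ over instances satisfying Assumptions 1–3 is*
$$(1+o(1))\,\gamma H\log(1/\rho)/\eta$$
*as $\rho\to0$, uniformly over $\eta\ge\log(1/\rho)$.*

*Proof.* By (2) and (3), every policy $\pi$ satisfies
$$\eta\big(v^\pi(s)-v_\eta(s)\big)=\mathbb E_s^\pi\sum_t\gamma^t\log\frac{\lambda_\eta(s_t,a_t)}{q(s_t,a_t)}.\tag{5}$$
The first logarithm is at most $\log(\lambda_\eta(s)/\beta)$, and the others are at most $\log(1/\beta)$. So for an optimal policy, (5) is at most $\log\lambda_\eta(s)+H\log(1/\beta)$.

Now let $\nu$ be the visitation distribution of $\pi_\eta$ started at $s$. Let $\tau$ be the hitting time of $s$ when $\pi_\eta$ is started from $\mu$. The Markov property gives $\lambda_\eta\ge\mathbb E[\gamma^\tau]\nu\ge\lambda_\eta(s)\nu$. For $\pi=\pi_\eta$, (5) therefore equals
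$$H\langle\nu,\log(\lambda_\eta/q)\rangle\ge H\log\lambda_\eta(s)+H\,\mathrm{KL}(\nu\|q)\ge H\log\lambda_\eta(s).$$
Subtracting, and using $H-1=\gamma H$, gives (4) and the asymptotic upper bound.

For the lower bound put $L=\log(1/\rho)$. For small $\rho$, Lemma 1 applies with $L$ in place of $\eta$ and $\delta=L^{-1/2}$. It gives error at least $(1-o(1))\gamma H$. Multiplying the rewards by $L/\eta\le1$ yields the same policy at parameter $\eta$ and multiplies the error by $L/\eta$. ∎

The same argument covers approximate dual solutions. For any $v$, let $\pi_v$ be the policy of the distribution $\lambda^v\propto qe^{-\eta\sigma^v}$.

**Corollary 2.** *Under Assumption 3, if $\eta\ge(H/\epsilon)\log(2/(\beta\rho))$ and $\|\nabla J_D(v)\|_1\le\rho/(2H)$, then $\pi_v$ is $\epsilon$-optimal.*

*Proof.* Shift $v$ so that $\lambda^v=qe^{-\eta\sigma^v}$. Let $d$ and $d'$ be the state marginals of $\lambda^v$ and $\lambda^{\pi_v}$. Then $\nabla J_D(v)=(I-\gamma P_{\pi_v}^\top)(d'-d)$. Hence $\|d'-d\|_1\le\rho/2$, and $d\ge\rho/2$.

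Identity (5) holds with $v$ and $\lambda^v$, and each logarithm is at most $\log(1/\beta)$. By the log-sum inequality, its mean under $\pi_v(\cdot|s)$ is at least $\log(d(s)/q(s))\ge\log(\rho/2)$. Subtract as before. ∎

## 6 Vanishing Regularization

### 6.1 Structural results

A *support* is a set of pairs of the form $Y=\{\lambda^\pi>0\}$. The set $X$ of states occurring in it is a *visited set*. Unions of supports are supports, since $\Lambda$ is convex. We repeatedly use the following fact.

> **(S)** $X$ contains $\operatorname{supp}\mu$ and every possible successor of a pair in $Y$. Every state of $X$ can be reached from $\operatorname{supp}\mu$ through pairs in $Y$.

**Definition 1.** A vector $v$ is *balanced* for $r$ if $\sigma^v\ge0$ and $\{\sigma^v\le t\}$ is a support for every $t\ge0$.

**Definition 2.** Suppose $v$ is given on a set $X$. An *exit* is a pair $(x,a)$ with $x\in X$ that can lead outside $X$. An *excursion* takes an exit and then follows a deterministic policy until the first time $\tau\ge1$ at which it is in $X$, possibly $\tau=\infty$. Its *index* is
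$$\frac{v(x)-\mathbb E\big[\sum_{t<\tau}\gamma^tr(s_t,a_t)+\gamma^\tau v(s_\tau)\big]}{\mathbb E\sum_{t<\tau}\gamma^t}.$$

The index is the regret of the excursion, measured by $v$, per unit of discounted time.

**Algorithm 1 (The limit of REPS).**

1. Let $X_0$ be the set of states reachable from $\operatorname{supp}\mu$ through optimal actions. Set $X=X_0$ and $v=v^*$ on $X$.
2. While $X\ne\mathcal S$, choose an excursion of minimum index $b$. For each $s\notin X$ that it can visit, follow its policy from $s$ and set
$$v(s)=\mathbb E_s\Big[\sum_{t<\tau}\gamma^t\big(r(s_t,a_t)+b\big)+\gamma^\tau v(s_\tau)\Big].$$
Then add these states to $X$.
3. Return $v_\infty=v$.

The next three lemmas allow arbitrary real rewards. They are proved in Appendix B.

**Lemma 3.** *If $v$ is balanced, Algorithm 1 returns $v$, however ties are broken. Suppose $s$ is added in a round with minimum index $b$. Then $\min_a\sigma^v(s,a)=b$, and the greedy actions at $s$ are exactly those taken there by that round's minimum-index excursions through $s$. The successive values of $b$ are nondecreasing.*

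Let $\omega$ be the smallest positive entry in the visitation distribution of any deterministic policy. In terms of the smallest positive initial and transition probabilities, $\omega\ge(1-\gamma)\mu_{\min}(\gamma p_{\min})^{|\mathcal S|-1}$.

**Lemma 4.** *The vector $v_\eta$ is balanced for some reward $r'$ with $\|r'-r\|_\infty\le\eta^{-1}\log(1/(\beta^2\omega))$.*

**Lemma 5.** *Every reward has exactly one balanced vector. This vector is a $K$-Lipschitz function of the reward in the maximum norm, where $K=(4H)^{|\mathcal S|}$. For deterministic transitions one may take $K=H+3|\mathcal S|$.*

### 6.2 Convergence rates

**Theorem 2.** *For every $\eta>0$,*
$$\|v_\eta-v_\infty\|_\infty\le\frac K\eta\log\frac1{\beta^2\omega}.$$
*Every limit point of $\pi_\eta$ as $\eta\to\infty$ is greedy for $v_\infty$. In particular, outside $X_0$ it uses only actions of minimum-index excursions.*

*Proof.* The bound follows from Lemmas 3–5. By (3),
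$$\pi_\eta(a|s)\le\beta^{-1}\exp\big(-\eta[\sigma^{v_\eta}(s,a)-\sigma^{v_\eta}(s,a')]\big).$$
This tends to zero if $a'$ is greedy for $v_\infty$ and $a$ is not. ∎

The limit $v_\infty$ does not depend on $q$, so no choice of reference distribution changes it. Its policy does depend on sunk costs. In the two-state example with the agent starting at home, let the move from home pay $\theta\in[0,1)$. The two excursions have indices
$$1-\frac\theta{1+\gamma}\quad\text{(return at once)},\qquad 1-\gamma\delta-(1-\gamma)\theta\quad\text{(never return)}.$$
REPS therefore returns if $\theta>\delta(1+\gamma)/\gamma$ and stays away if $\theta<\delta(1+\gamma)/\gamma$. It corrects cheap mistakes and persists in expensive ones, although returning is optimal in both cases.

The exponential constant in Theorem 2 cannot be avoided.

**Lemma 6.** *Let $n\ge2$, $0<p\le1/(3H)$ and $\kappa=1/(1-\gamma+\gamma p)>1$. There is an MDP with $n+1$ states, two actions, uniform $q$ and $\log(1/\omega)=O(n\log(1/(\gamma p)))$ such that, for every $\eta$,*
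$$\|v_\infty\|_\infty\ge\kappa^n,\qquad\|v_\eta-v_\infty\|_\infty\ge\frac{\kappa^{n-1}}{2\eta},\qquad\min_s\lambda_\eta(s)\le e^{-\eta(\kappa^{n-1}-1)}.$$

Since $\kappa\to H$ as $p\to0$, the base of the exponential in $K$ is correct up to a factor of $4$. Under Assumption 3, in contrast, $v_\infty=v^*$ is at most $H$.

For deterministic dynamics there is also a local description.

**Corollary 3.** *Suppose that action $a$ always takes $s$ to a state $s^a$. Then $v_\infty$ is the largest vector that equals $v^*$ on $X_0$ and satisfies, for $s\notin X_0$,*
$$(1+\gamma)v(s)=\max_a\big[r(s,a)+\gamma v(s^a)\big]+\min_{(x,a):\,x^a=s}\big[v(x)-r(x,a)\big].$$

This is the equation of a biased tug-of-war (Peres et al., 2010). With probability $\gamma/(1+\gamma)$ the agent moves forward, and otherwise an opponent moves it backward along a transition. Appendix C proves Lemma 6 and Corollary 3.

### 6.3 When the limit is optimal

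Let $\tau_X=\min\{t\ge0:s_t\in X\}$ and $T_X^\pi(s)=\mathbb E^\pi_s\sum_{t<\tau_X}\gamma^t$. Write $T_X^{\max}$ and $T_X^{\min}$ for the pointwise maximum and minimum over policies.

**Definition 3.** A set $X$ is *rigid* if $T_X^{\max}=T_X^{\min}$.

**Theorem 3.** *Fix $P,\mu,\gamma$ and $q$. The following are equivalent.*

*(a) For every reward in $[0,1]^{\mathcal S\times\mathcal A}$, $v^{\pi_\eta}\to v^*$ as $\eta\to\infty$.*

*(b) The same holds for Lebesgue-almost every such reward.*

*(c) Every visited set is rigid.*

*Moreover, let $X$ be maximal under inclusion among the non-rigid visited sets, and let $0<c<1$. Then there is a reward for which*
$$v^*-v^{\pi_\eta}\to c\,(T_X^{\max}-T_X^{\min}).$$

*Proof.* Put $\ell(s)=\min_a\sigma^{v_\infty}(s,a)$, and list its values as $0=t_0<\dots<t_m$. Each $Z_j=\{\ell\le t_j\}$ is the visited set of the support $\{\sigma^{v_\infty}\le t_j\}$.

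Let $\pi$ be any policy that is greedy for $v_\infty$. By (S), it never leaves $Z_j$ after entering. Since $\ell=\sum_{j<m}(t_{j+1}-t_j)\mathbf 1_{\mathcal S\setminus Z_j}$, identity (2) gives
$$v_\infty=v^\pi+\sum_{j<m}(t_{j+1}-t_j)\,T^\pi_{Z_j}.\tag{6}$$

If $Z_j$ is rigid, the actions of $\pi$ minimize $P_{s,a}T^\pi_{Z_j}$ at every state. Outside $Z_j$, all actions give the same value $(T^\pi_{Z_j}(s)-1)/\gamma$. Inside $Z_j$, the actions of $\pi$ give zero. Hence $\pi$ remains greedy when the terms of rigid sets are deleted from (6).

Under (c) all these terms can be deleted. Then $\pi$ is greedy for $v^\pi$, and so it is optimal. Theorem 2 and compactness of the set of policies give (a). Clearly (a) implies (b).

Now let $X$ be a maximal non-rigid visited set. Assign reward $0$ to the exits from $X$, reward $1$ to the other pairs starting in $X$, and reward $1-c$ to all remaining pairs. By (S), $v^*=H-cT_X^{\min}$ and $X_0=X$.

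An excursion from $X$ of discounted duration $L$ has index $(1+c(L-1))/L>c$. By Lemma 3, $Z_0=X$ and $t_1>c$. A greedy policy $\pi$ never leaves $X$, so $v^\pi=H-cT_X^\pi$.

The sets $Z_j$ with $j\ge1$ are rigid, by maximality. Deleting their terms from (6) shows that $\pi$ is greedy for $H+(t_1-c)T_X^\pi$. Rewards are constant outside $X$, so
$$T_X^\pi(s)=1+\gamma\max_aP_{s,a}T_X^\pi\qquad(s\notin X).$$
This is the Bellman equation of $T_X^{\max}$. Thus $T_X^\pi=T_X^{\max}$, which proves the last claim.

Finally, $v_\infty$ is continuous in the reward by Lemma 5. A small enough perturbation of this reward therefore creates no new greedy action. A perturbation of size $\epsilon$ changes the error of any policy by at most $2H\epsilon$. So the failure persists on a set of positive measure, and (b) implies (c). ∎

Condition (c) holds under Assumption 3, where the only visited set is $\mathcal S$. It also holds on trees with absorbing leaves, started at the root, where a visited set cannot be entered from outside.

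In contrast, suppose that all states are mutually reachable and each has an action that stays in place, as in a gridworld. Then $\operatorname{supp}\mu$ is a visited set, and it is rigid only if it equals $\mathcal S$. For these MDPs, Assumption 3 is necessary as well as sufficient.

## 7 Conclusion

We have determined the behavior of REPS at all states as the regularization vanishes. Its penalty on the state distribution leaves a bonus for rarely visited states that does not vanish with $1/\eta$. This bonus is harmless for all rewards exactly when return times cannot be controlled.

Two questions remain. First, Theorem 3 quantifies over all visited sets, and we do not know whether its condition can be tested in polynomial time. Second, apart from Corollary 2, our results concern the exact optimum. Without Assumption 3, a gradient method stopped early may select a different policy at rarely visited states.

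## A Proofs for Section 5

### A.1 Proof of Lemma 1

Put $D=v(w)-v(h)$. Up to a common additive constant, the advantages $-\sigma^v$ are as follows.

| $(h,\mathrm{stay})$ | $(h,\mathrm{move})$ | $(w,\mathrm{move})$ | $(w,\mathrm{stay})$ |
|---|---|---|---|
| $1$ | $\gamma D$ | $-D$ | $\delta-(1-\gamma)D$ |

Constraint (1) at $w$ reads
$$\lambda(w,\mathrm{move})+(1-\gamma)\lambda(w,\mathrm{stay})=\rho+\gamma\lambda(h,\mathrm{move}).\tag{7}$$
Since $\mu(h)\ge1/2$, every policy has $\lambda(h)\ge1/(2H)\ge\rho$ and $\lambda(w)\ge\rho$.

Take $v=v_\eta$ and suppose that $D\le0$. By (3) and the table,
$$\lambda_\eta(h,\mathrm{stay})\ge\frac1{4H},\qquad\lambda_\eta(w,\mathrm{stay})\ge\frac{e^{-\eta(1-\delta)}}{4H},\qquad\lambda_\eta(w,\mathrm{move})\ge\lambda_\eta(h,\mathrm{move}).$$
Then (7) gives $\rho\ge e^{-\eta(1-\delta)}/(4H^2)$, a contradiction.

So $D>0$, and the odds of moving at $w$ are $e^{-\eta(\delta+\gamma D)}\le e^{-\eta\delta}$. Starting from $w$, the agent is home at time $t$ with probability at most $te^{-\eta\delta}$. Hence $v^{\pi_\eta}(w)\le\delta H+H^2e^{-\eta\delta}$. ∎

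### A.2 Proof of Lemma 2

Let $y=v_\eta-v_\eta(x)\mathbf 1$, so that $\lambda_\eta\propto qe^{-\eta\sigma^y}$. Since $y(x)=0$, the slacks on $\mathcal N$ depend only on $y|_{\mathcal R}$ and the rewards on $\mathcal N$.

The constraints (1) at states of $\mathcal R$ are homogeneous and involve only pairs in $\mathcal N$. They say that $y|_{\mathcal R}$ is a critical point of $\sum_{\mathcal N}qe^{-\eta\sigma^y}$. This function is strictly convex, because $\gamma<1$ makes the map $y|_{\mathcal R}\mapsto\sigma^y|_{\mathcal N}$ injective. The data on $\mathcal N$ therefore determine $y|_{\mathcal R}$, and with it the policy on $\mathcal R$. ∎

### A.3 Proof of Corollary 1

Fix $k\ge1$ and apply Lemma 2 with $\mathcal R=\{k,\dots,n\}$ and $x=k-1$. Consider rewards equal to $1/2$ on $\mathcal N$, except that $r(k,\mathrm{left})=1/2-\gamma/4$. We compare two choices for the remaining rewards.

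- If they are all $0$, moving right at $k$ is worth $H/2$, and moving left is worth at most $H/2-\gamma/4$.
- If they are all $1$, moving left is worth $1/2+\gamma H-\gamma/4$, and moving right is worth at most $1/2+\gamma H-\gamma/2$.

Choose $m$ and $\epsilon>0$, depending only on $\gamma$, with $H(\epsilon+\gamma^m)\le\gamma/16$. In either case the gap stays at least $\gamma/8$ whenever the rewards within distance $m$ of $k$ are within $\epsilon$ of the stated values.

The rewards on $\mathcal N$ meet this requirement with probability bounded below in terms of $\gamma$. They determine $\pi_\eta(\cdot|k)$, which gives some action probability at least $1/2$. The other rewards are independent of them, and give that action a gap of at least $\gamma/8$ with probability again bounded below. The error at $k$ is then at least $\gamma/16$. Sum over $k$. ∎

## B Balanced Vectors

Given $X$, call a pair *open* if it is an exit or starts outside $X$. Excursions use only open pairs. We need the following consequence of (S).

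> **(E)** If $X\supseteq\operatorname{supp}\mu$ and a support $Y$ contains an open pair, then some excursion uses only pairs of $Y$.

Indeed, the visited set of $Y$ is then not contained in $X$. A path in $Y$ from $\operatorname{supp}\mu$ to a state outside $X$ contains an exit. After that exit we can keep choosing actions in $Y$.

### B.1 Proof of Lemma 3

Write $\sigma=\sigma^v$. Since $\sigma\ge0$, identity (2) gives $v\ge v^*$. Applying (2) to a policy with support $\{\sigma=0\}$ gives $v=v^*$ on $\operatorname{supp}\mu$.

If $v(s)=v^*(s)$ and $a$ is optimal, then $0\le\sigma(s,a)=-\gamma P_{s,a}(v-v^*)$. So $\sigma(s,a)=0$, and $v=v^*$ at every successor. It follows that $v=v^*$ on $X_0$.

Suppose the algorithm agrees with $v$ on the current set $X\neq\mathcal S$. Let $b$ be the least slack of an open pair. By (2), the index of an excursion is a weighted average of the slacks of the pairs it uses, so it is at least $b$. By (E) applied to $Y=\{\sigma\le b\}$, some excursion has index $b$.

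An excursion is therefore minimizing exactly when every pair it uses has slack $b$. At each state $s$ that is added, (2) shows that the algorithm assigns the value $v(s)$. The least slack at $s$ is $b$, and minimizing excursions take greedy actions there.

Conversely, let $a$ be greedy at $s$, so that $(s,a)\in Y$. Modify the chosen excursion to take $a$ at $s$, and actions in $Y$ at states it did not previously visit. It still reaches $s$ and is still minimizing.

The set of open pairs shrinks as $X$ grows, so $b$ is nondecreasing. ∎

### B.2 Proof of Lemma 4

By Carathéodory's theorem, $\lambda_\eta=\sum_k\alpha_k\lambda^k$ is a convex combination, with positive weights, of at most $|\mathcal S||\mathcal A|\le1/\beta$ vertices of $\Lambda$. The largest weight $\bar\alpha$ lies in $[\beta,1]$. Put
$$m(s,a)=\max\{\alpha_k:\lambda^k(s,a)>0\},\qquad\sigma'=\eta^{-1}\log(\bar\alpha/m).$$
Then $\sigma'\ge0$. For $t\ge0$, the set $\{\sigma'\le t\}$ is the union of the supports of those $\lambda^k$ with $\alpha_k\ge\bar\alpha e^{-\eta t}$, so it is a support. Hence $v_\eta$ is balanced for $r'=r+\sigma^{v_\eta}-\sigma'$.

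Since $\omega m\le\lambda_\eta\le m/\beta$, identity (3) gives, entrywise,
$$e^{\eta(r-r')}=\frac{\bar\alpha\,\lambda_\eta}{m\,q}\in[\beta\omega,\beta^{-2}].\qquad∎$$

### B.3 Proof of Lemma 5

Uniqueness follows from Lemma 3.

**Existence.** Take a chain of supports $Y_0\subsetneq\dots\subsetneq Y_m=\mathcal S\times\mathcal A$, and put $Y_{-1}=\emptyset$. Consider the pairs $(r,v)$ whose slack equals a constant $t_i$ on each $Y_i\setminus Y_{i-1}$, with $0=t_0\le\dots\le t_m$. They form a polyhedral cone, and $v$ is balanced for $r$ exactly when $(r,v)$ lies in one of these finitely many cones.

The projections of the cones onto $r$ are closed and convex. By Lemma 4 their union is dense, so it is the whole space.

**Lipschitz bound.** Any segment of rewards splits into finitely many segments, each lying in one projection. It therefore suffices to compare $(r,v)$ and $(r',v')$ in the same cone. Put $z=v-v'$, $\xi=r-r'$, $\epsilon=\|\xi\|_\infty$ and $c_i=t_i-t_i'$. Then
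$$z(s)=c_i+\xi(s,a)+\gamma P_{s,a}z\qquad\text{on }Y_i\setminus Y_{i-1}.\tag{8}$$
Since $c_0=0$, we have $|z|\le H\epsilon$ on the visited set of $Y_0$. Start with this set as $X$ and enlarge it as follows.

Suppose $|z|\le M$ on $X\ne\mathcal S$, where $M\ge\epsilon$. Let $i$ be least such that $Y_i$ contains an open pair. By (E), some excursion uses only pairs of $Y_i\setminus Y_{i-1}$.

Sum (8) along this excursion. Its discounted duration is at least $1$, so $|c_i|\le\epsilon+2M$. Now sum (8) from any new state $s$ on the excursion, with remaining discounted duration $T\le H$. This gives
$$|z(s)|\le(|c_i|+\epsilon)T+(1-T/H)M\le4HM.$$
Add the new states to $X$. At most $|\mathcal S|-1$ rounds occur, so $\|z\|_\infty\le(4H)^{|\mathcal S|}\epsilon$.

**Deterministic transitions.** Here the excursion is a path $s_0,s_1,\dots$ whose new states are $s_1,\dots,s_k$. Put
$$R_l=\sum_{l\le t<\tau}\gamma^{t-l}\xi(s_t,a_t),\qquad y_l=z(s_l)-R_l.$$
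By (8), $y_l-Hc_i=\gamma(y_{l+1}-Hc_i)$, so $y_l$ is monotone.

If $\tau<\infty$, then $\tau=k+1$, $|y_0|\le M+(k+1)\epsilon$ and $|y_\tau|\le M$. Thus $|z(s_l)|\le M+(2k+1)\epsilon$ for $1\le l\le k$.

If $\tau=\infty$, then $y_l$ is bounded and hence constant. Since $|R_{l+1}-R_l|=|(1-\gamma)R_{l+1}-\xi(s_l,a_l)|\le2\epsilon$, we get $|z(s_l)|\le M+2k\epsilon$ for $l\le k$.

In both cases $M$ grows by at most $3\epsilon$ per new state. ∎

## C Proofs for Section 6.2

### C.1 Proof of Lemma 6

The states are $0,\dots,n$, with $\mu(0)=2/3$ and $\mu(1)=1/3$. At state $0$ both actions loop and pay $0$. At $j\ge1$, the action *stay* loops and pays $1$. The action *try* pays $0$, and leads to $j+1$ with probability $p$ and to $0$ otherwise. At $n$ it always leads to $0$. The bound on $\omega$ follows from the general one in Section 6.1.

Put $y_j=v(j)-v(0)$, with the convention $y_{n+1}=0$. After subtracting $(1-\gamma)v(0)$, the slacks are
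$$0\ \text{ at state }0,\qquad(1-\gamma)y_j-1\ \text{ at }(j,\mathrm{stay}),\qquad y_j-\gamma py_{j+1}\ \text{ at }(j,\mathrm{try}).$$

Take $v(0)=0$, $y_1=H$ and $y_{j+1}=\kappa(y_j+1)$ for $j<n$. The slack vanishes at state $0$ and at $(1,\mathrm{stay})$. The pairs $(j,\mathrm{try})$ and $(j+1,\mathrm{stay})$ have equal positive slack, increasing in $j$, and $(n,\mathrm{try})$ has the largest slack. So this vector is balanced and equals $v_\infty$. In particular, $v_\infty(n)\ge H\kappa^{n-1}\ge\kappa^n$.

Let $y^\eta$ correspond to $v_\eta$. Each action at $0$ has mass at least $1/3\ge\lambda_\eta(1,\mathrm{stay})$, so (3) gives $y_1^\eta\ge H$. By (1),
$$\lambda_\eta(j+1,\mathrm{stay})\le\gamma pH\,\lambda_\eta(j,\mathrm{try})\le e^{-1}\lambda_\eta(j,\mathrm{try}).$$
Hence $y^\eta_{j+1}\ge\kappa(y^\eta_j+1+1/\eta)$, and so $y_n^\eta-y_n\ge\kappa^{n-1}/\eta$. This proves the second inequality.

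Finally, both slacks at $n$ exceed the slack at $0$ by at least $\kappa^{n-1}-1$. Each action at $0$ has mass at most $1/2$, which gives the third inequality. ∎

### C.2 Proof of Corollary 3

The equation says that the least slack of a pair starting at $s$ equals the least slack of a pair entering $s$.

For $v_\infty$, an entering pair of slack $t$ places $s$ in the visited set of $\{\sigma^{v_\infty}\le t\}$. So $t\ge\min_a\sigma^{v_\infty}(s,a)$. Equality holds for the pair through which the excursion of Algorithm 1 first enters $s$. Call the source of that pair $s^-$. Thus $v_\infty$ is a solution.

Let $u$ be another solution, and suppose that $z=u-v_\infty$ has a positive maximum at $s$. Then $s\notin X_0$, and subtracting the two equations gives $(1+\gamma)z(s)\le\gamma\max z+z(s^-)$. So the maximum is also attained at $s^-$. Repeating this step reaches $X_0$, where $z=0$, a contradiction. ∎

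## D Extended Results for Other Regularizers

In this section, $f$ and $g$ are convex and continuous on $[0,\infty)$ and differentiable on $(0,\infty)$.

### D.1 Tsallis and other $f$-divergences

**Lemma 7.** *In the two-state example, start at home and let $q$ be the visitation distribution of a fully mixed policy. Let $\lambda$ maximize $\langle r,\lambda\rangle-\eta^{-1}\sum qf(\lambda/q)$ over $\Lambda$, for any $\eta>0$. Then either $\lambda(w)=0$, so that no policy is defined at $w$, or $\pi_\lambda(\mathrm{move}|w)<\pi_q(\mathrm{move}|w)$.*

*Proof.* Put $u=\lambda/q$. Since $q$ is a positive feasible point, the KKT conditions give $v$ with $-\eta\sigma^v\le f'(u)$, with equality wherever $u>0$.

Suppose that $\lambda(w)>0$ and $u(w,\mathrm{move})\ge u(w,\mathrm{stay})$. Both $\lambda$ and $q$ satisfy (7) with $\rho=0$. So $u(h,\mathrm{move})$ is a convex combination of these two numbers, with positive weights.

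At both moves, $u$ is therefore positive and at least $u(w,\mathrm{stay})$. Since $f'$ is nondecreasing, both moves have advantage at least that of $(w,\mathrm{stay})$. By the table in A.1, this means $D\ge\delta$ and $-\gamma D\ge\delta$, which is impossible. ∎

### D.2 The threshold for state penalties

We now keep the conditional entropy and vary the penalty on states:
$$F_g(\lambda)=\sum_{s,a}\lambda(s,a)\log\frac{\pi_\lambda(a|s)}{\pi_q(a|s)}+\sum_sq(s)\,g\Big(\frac{\lambda(s)}{q(s)}\Big).$$
REPS is the case $g(x)=x\log x$. Let $\lambda$ maximize $\langle r,\lambda\rangle-F_g(\lambda)/\eta$ over $\Lambda$, and call its policy $\pi^g_\eta$.

**Theorem 4.** *We have $v^{\pi_\eta^g}\to v^*$ on every instance satisfying Assumptions 1 and 2 if and only if $g'(x)=o(\log(1/x))$ as $x\to0$.*

In particular, a Tsallis penalty with exponent greater than $1$ is safe when it is placed on the states only.

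*Proof.* We first show that $\lambda$ is positive. Otherwise, reachability gives a pair with $\lambda(s)>0=\lambda(s,a)$. Move a fraction $\epsilon$ toward a positive feasible point. The conditional term at $s$ falls by order $\epsilon\log(1/\epsilon)$, while by convexity every other term of $F_g-\eta\langle r,\cdot\rangle$ rises by at most $O(\epsilon)$. This contradicts optimality.

By the equality case of the log-sum inequality, two maximizers have the same policy. So $\lambda$ is unique, and hence continuous in $\eta$.

Put $c(s)=-g'(\lambda(s)/q(s))/\eta$. Lagrange multipliers give $v$ with
$$\pi^g_\eta(a|s)=\pi_q(a|s)\,e^{\eta(c(s)-\sigma^v(s,a))}.\tag{9}$$
Summing over $a$,
$$v(s)=c(s)+\frac1\eta\log\sum_a\pi_q(a|s)\,e^{\eta(r(s,a)+\gamma P_{s,a}v)}.\tag{10}$$
The last term is within $\eta^{-1}\log(1/\beta)$ of $\max_a[r(s,a)+\gamma P_{s,a}v]$.

**Sufficiency.** By (10), $\|v\|_\infty\le H(1+\|c\|_\infty)$. Every action thus has probability at least $\beta e^{-3\eta H(1+\|c\|_\infty)}$. Each state is reachable in fewer than $|\mathcal S|$ steps, so
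$$\log(1/\lambda(s))\le C(1+\eta+\eta\|c\|_\infty),$$
with $C$ independent of $\eta$. For every $\theta>0$, the hypothesis on $g$ gives a constant $C_\theta$ with
$$\eta\|c\|_\infty\le\theta C(1+\eta+\eta\|c\|_\infty)+C_\theta.$$
Letting $\eta\to\infty$ and then $\theta\to0$ shows that $\|c\|_\infty\to0$.

By (9), every slack is at least $-\|c\|_\infty-\eta^{-1}\log(1/\beta)$. The mean slack under $\pi_\eta^g(\cdot|s)$ is at most $\|c\|_\infty$. Identity (2) now gives
$$\|v^*-v^{\pi^g_\eta}\|_\infty\le H\big(2\|c\|_\infty+\eta^{-1}\log(1/\beta)\big)\to0.$$

**Necessity.** Use the two-state example, starting at home, with uniform $q$ and $0<\delta<\gamma$. If the policy becomes optimal, then for large $\eta$ it prefers moving at $w$. By (9), this means $D=v(w)-v(h)<-\delta/\gamma$.

It follows that $\pi^g_\eta(\mathrm{move}|h)\le e^{-\eta}$, and (7) gives $\lambda(w)\le He^{-\eta}$. In particular $c(h)\to0$. Equation (10) at the two states then gives $D=c(w)-1+o(1)$. Therefore
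$$-g'(2\lambda(w))=\eta\,c(w)\le\Big(1-\frac\delta\gamma+o(1)\Big)\log\frac H{\lambda(w)}.$$

As $\eta\to\infty$, the positive number $\lambda(w)$ varies continuously and tends to zero, so it passes through all small values. Hence
$$\limsup_{x\to0}\frac{-g'(x)}{\log(1/x)}\le1-\frac\delta\gamma.$$
Let $\delta\uparrow\gamma$. Since $g'$ is bounded above near zero, $g'(x)=o(\log(1/x))$. ∎
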